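\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\theoremstyle{definition}
\newtheorem{maintheorem}{Theorem}
\renewcommand{\themaintheorem}{\Alph{maintheorem}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{problem}[lemma]{Problem}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\spn}{span}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\A}{\mathcal A}
\newcommand{\one}{\mathbf 1}
\newcommand{\g}{\mathfrak g}

\title{\bf Free activation patterns and the reconstruction of generic
ReLU networks from high-precision outputs alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
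\maketitle

\begin{abstract}
We give conditions under which a deep ReLU network can be read off from a list
of its output values, with no knowledge of the inputs or of the architecture.
The network has biases, one output, and all other widths at least two. Its
parameters satisfy a Diophantine condition that holds almost everywhere. The
unknown inputs are rational and satisfy, with their activation patterns, a
linear independence condition that we call freeness. From polynomially many
digits of the outputs, a deterministic polynomial-time algorithm then recovers
the architecture, the patterns, the parameters and the inputs, up to
permutations and positive rescalings of neurons and an affine change of input
coordinates. These hypotheses hold with high probability for Gaussian networks
of any fixed depth and polynomially related widths, on polynomially many
arbitrary bounded inputs that are perturbed by Gaussian noise of constant
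variance and rounded. We also prove a Torelli theorem at every depth. The
pattern variety of a free set of patterns determines the patterns that switch
off no hidden layer, and one generic point of it determines the weights up to
permutation and nonzero rescaling.
\end{abstract}

\section*{Introduction}

On the region with activation pattern $A$, a ReLU network with parameter
$\theta$ has a constant Jacobian $M_A(\theta)$. For a list $\A$ of patterns,
Alexandr and Mont\'ufar \cite{AM} defined the pattern variety $U^\A$ as the
Zariski closure of the set of all tuples $(M_A(\theta))_{A\in\A}$. Finkel, Fu
and Wu \cite{FFW} study the passage from an unbiased parameter $\theta$ to the
canonical set $\A_\theta$ of patterns of its full-dimensional regions, and from
there to $U^{\A_\theta}$. For nondegenerate networks with one hidden layer, at
least two inputs and at least two outputs, they prove that the embedded variety
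determines the patterns up to a permutation of neurons. They also show that
this can fail with one output \cite[\S5.2]{FFW}.

Their result suggests a very strong form of identifiability. The variety is
defined over $\Q$, and a generic point satisfies no rational equations other
than those of the variety. A single point should therefore reveal the variety,
the variety should reveal the patterns, and the weights should follow by linear
algebra. Nothing in this chain refers to the places where the network was
evaluated. We are led to three questions.
\begin{enumerate}[label=(\roman*)]
\item Do the values of a network at \emph{unknown} inputs determine both the
network and the inputs? Can they be found efficiently?
\item Does the pattern variety of a deep network determine its patterns? Do its
unlabeled linear pieces determine its weights?
\item Do typical networks meet the required hypotheses on polynomially many
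inputs?
\end{enumerate}
Throughout, the architecture is $(n_0,n_1,\dots,n_L,1)$, with $L\geq1$ hidden
layers and $n_0,\dots,n_L\geq2$. The output has no activation.

Our answers rest on one condition. Given patterns $A_1,\dots,A_T$ and a set $J$
of hidden neurons, let $a_J\in\{0,1\}^T$ indicate the patterns in which all of
$J$ is active. Call $J$ \emph{admissible} if it has at most two neurons in each
layer; the empty set is allowed. The list of patterns is \emph{free} if the
vectors $a_J$, for admissible $J$, are linearly independent. A pattern is
\emph{live} if it has an active neuron in every hidden layer. Inputs
$x_1,\dots,x_T$ form a \emph{free sample} for $\theta$ if their patterns are
live and the vectors
\[
\bigl(m(x_t)\,a_J(t)\bigr)_{t=1}^T,\qquad
J\text{ admissible},\quad m\text{ a monomial of degree at most }2,
\]
are linearly independent. Rational inputs have \emph{size at most $\kappa$} if
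their coordinates can be written over a common denominator using integers of
absolute value at most $2^\kappa$. The term \emph{$\kappa$-generic} refers to
the Diophantine condition of Definition~\ref{def:generic}. Almost every
parameter satisfies it for some $\kappa$.

\begin{maintheorem}[Reconstruction from outputs]\label{thm:outputs}
Let $\theta$ be a $\kappa$-generic parameter of a network with biases, and let
$x_1,\dots,x_T\in\Q^{n_0}$ be a free sample of size at most $\kappa$. There is
a deterministic algorithm that receives only $\kappa$, an integer $k$, and the
numbers
\[
f_\theta(x_1),\dots,f_\theta(x_T)
\]
to $\poly(T,\kappa,k)$ binary places, runs in time $\poly(T,\kappa,k)$, and
returns:
\begin{enumerate}[label=(\roman*)]
\item the architecture and the pattern of every $x_t$, up to permutations of
the neurons within each hidden layer;
\item the points $G(x_1),\dots,G(x_T)$ exactly, for one invertible affine map
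$G$ of $\Q^{n_0}$;
\item to within $2^{-k}$, a parameter obtained from $\theta$ by composing the
first layer with $G^{-1}$ and by permuting and positively rescaling hidden
neurons.
\end{enumerate}
The algorithm and the polynomials do not depend on the architecture.
\end{maintheorem}

The transformations in (iii) leave the outputs unchanged, so they cannot be
removed. Knowing $n_0+1$ affinely independent inputs fixes $G$. Some arithmetic
restriction on the inputs is necessary, since real inputs can be moved along
level sets of $f_\theta$. Biases are necessary too
(Example~\ref{ex:unbiased}). We stress that the outputs must have exponentially
small error. The theorem makes no claim about noisy outputs or ordinary
floating-point precision.

The second result concerns the pattern variety itself and does not involve the
inputs. Write $\varphi^\A(\theta)$ for the $T\times n_0$ matrix with rows
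$M_{A_t}(\theta)$.

\begin{maintheorem}[Torelli theorem for pattern varieties]\label{thm:torelli}
Let $\A=(A_1,\dots,A_T)$ be free, and let $\A'=(A'_1,\dots,A'_T)$ be an
arbitrary list of patterns of the same architecture. Let $\theta,\theta'$ be
unbiased parameters.
\begin{enumerate}[label=(\roman*)]
\item If $U^\A\subseteq U^{\A'}$, then $A_t$ is live exactly when $A'_t$ is,
and one permutation of the neurons within the hidden layers carries $A'_t$ to
$A_t$ for all live $A_t$.
\item If the weights of $\theta$ are algebraically independent over $\Q$ and
$\varphi^{\A'}(\theta')=\varphi^\A(\theta)$, then $\theta'$ is obtained from
$\theta$ by permuting hidden neurons and rescaling them by nonzero factors.
\item Suppose that $\theta$ is $\kappa$-generic. From $\kappa$, $k$ and
$\poly(T,n_0,\kappa,k)$ binary places of $\varphi^\A(\theta)$, a deterministic
polynomial-time algorithm finds the architecture, the live patterns, and the
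weights to within $2^{-k}$, up to the operations in (ii).
\end{enumerate}
\end{maintheorem}

Part (i) passes to any number of outputs by projecting onto the first. For free
canonical sets it thus reverses the implication (c)$\Rightarrow$(d) in the
hierarchy of \cite{FFW} at every depth, except for patterns that are not live,
whose blocks are identically zero. It also shows that the failure found in
\cite{FFW} for architecture $(2,5,1)$ does not occur for generic shallow
networks with three or more inputs (Lemma~\ref{lem:cubes}). Part (ii) places no
condition on $\theta'$. Negative factors must be allowed there, because they do
not change any $M_A$.

The third result verifies the hypotheses.

\begin{maintheorem}[Random networks]\label{thm:random}
Fix $L,K\geq1$, $s,b>0$ and $\beta\geq0$. For every sufficiently large integer
$C$, the following holds for all large $n$. Let $n\leq n_0,\dots,n_L\leq n^K$
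and $T=n^C$. Draw the weights into layer $\ell$ from $N(0,2/n_{\ell-1})$ and
the biases from $N(0,\beta^2)$. Let $\bar x_1,\dots,\bar x_T$ be arbitrary
fixed points of norm at most $\sqrt{n_0}$. Draw $x_t$ from $N(\bar x_t,s^2I)$,
and either leave all inputs as they are or round their coordinates to the
nearest multiples of $T^{-3}$. All draws are independent.

With probability at least $1-n^{-b}$, the sample is free and $\theta$ is
$\kappa$-generic with $\kappa=\poly(n)$, and the following statements hold.
\begin{enumerate}[label=(\roman*)]
\item If $\beta>0$ and the inputs are rounded, Theorem~\ref{thm:outputs}
recovers the network and all the inputs from the outputs in time $\poly(n,k)$.
\item Theorem~\ref{thm:torelli}(iii) recovers the weights from the gradients
$\nabla f_\theta(x_t)$ in time $\poly(n,k)$.
\item If $\beta=0$, the canonical set $\A_\theta$ is free.
\end{enumerate}
\end{maintheorem}

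Earlier identifiability results for ReLU networks start from the realized
function or from its values at known points \cite{RK,GLR,SG,GM,GGM}, and
\cite{MSDH} recovers shallow networks from gradients at chosen points. When the
inputs are given, Daniely, Srebro and Vardi learn random networks of fixed
depth to any constant accuracy \cite{DSV1}. They also show, under a
cryptographic assumption, that perturbing the parameters does not by itself
make learning tractable \cite{DSV2}. Kivva et al.\ \cite{KRRA} identify latent
inputs up to an affine map from the law of the outputs. They assume a Gaussian
mixture prior and a form of injectivity, which a scalar network on two or more
inputs lacks. We know of no earlier reconstruction of a deep ReLU network from
finitely many outputs or gradients at unknown inputs.

Several ingredients come from elsewhere. Passing from one generic point to a
variety, and from the variety to the missing labels, is the method of Gortler,
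Theran and Thurston for unlabeled distances \cite{GTT}. Connelly, Gortler and
Theran made it algorithmic on the line by lattice reduction \cite{CGT}. Our
lattice step is the standard one of \cite{LO,NS}; see \cite{SZB} for its use on
a single neuron. For $L=1$, Theorem~\ref{thm:torelli}(iii) is a real version of
the hidden subset sum problem \cite{NS}, where Coron and Gini \cite{CG} exploit
the equation $a^2=a$. Finding hidden coordinates through a Lie algebra of
symmetries follows Kayal \cite{Kay}. Path products are used as in \cite{SG},
and for hyperplane arrangements the vectors $a_J$ go back to Varchenko and
Gelfand \cite{VG}. The main new steps are Proposition~\ref{prop:peel}, which
separates one layer from a space of functions on an unlabeled set, and
Proposition~\ref{prop:boxes}, which excludes all relations of bounded degree
among the activations of a random network.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:tools} sets up
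two algorithmic tools. Sections~\ref{sec:outputs}, \ref{sec:torelli}
and~\ref{sec:random} prove the three theorems in order.

\section{Preliminaries}\label{sec:prelim}

\subsection{Networks and path products}

Layer $0$ consists of the input nodes and layer $L+1$ of the output node. Put
$z^{(0)}(x)=x$. For $1\leq\ell\leq L$, the preactivations $h_v(x)$ of the
neurons $v$ of layer $\ell$ are the entries of $W_\ell z^{(\ell-1)}(x)+b_\ell$,
and $z^{(\ell)}(x)$ has entries $\ReLU(h_v(x))$. The output is
$f_\theta(x)=W_{L+1}z^{(L)}(x)+b_{L+1}$. The pattern of $x$ is the set of
neurons with $h_v(x)>0$.

Vectors in $\R^T$ are multiplied coordinatewise, and $\one$ is the vector of
ones. We write $a_v=a_{\{v\}}$, so that $a_v^2=a_v$ and
$a_J=\prod_{v\in J}a_v$. The vector $X_i\in\R^T$ lists the $i$-th coordinates
of the inputs.

A \emph{path} $p$ consists of one node from each of the layers
$\ell,\dots,L+1$, for some $0\leq\ell\leq L+1$. For unbiased networks we allow
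only $\ell=0$. The \emph{path product} $\Phi_p$ is the product of the weights
along $p$, multiplied by the bias of the first node if $\ell\geq1$. Distinct
paths give distinct monomials in $\theta$. The \emph{feature} $\psi_p\in\R^T$
is the product of the $a_v$ over the hidden nodes of $p$, multiplied by $X_i$
if $p$ starts at input $i$. Since $\ReLU(h_v(x_t))=a_v(t)h_v(x_t)$,
\begin{equation}\label{eq:outputs}
y:=\bigl(f_\theta(x_t)\bigr)_t=\sum_p\Phi_p(\theta)\,\psi_p .
\end{equation}
Let $Q$ be the collection of sets with exactly one neuron in each hidden layer.
Write $\Phi(i,q)$ for the product along the path from input $i$ through
$q\in Q$. Then
\begin{equation}\label{eq:pieces}
\text{column $i$ of }\varphi^\A(\theta)=\sum_{q\in Q}\Phi(i,q)\,a_q ,
\end{equation}
and $U^\A\subseteq\mathbb C^{T\times n_0}$ is the Zariski closure of the image
of $\varphi^\A$.

To \emph{rescale} a hidden neuron by $\lambda\neq0$ is to multiply its incoming
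weights and bias by $\lambda$ and divide its outgoing weights by $\lambda$.
This preserves all path products, and it preserves $f_\theta$ if $\lambda>0$.

\begin{lemma}\label{lem:normal}
Suppose that all weights are nonzero. Let $\lambda_v$ be the product of the
weights from $v$ through the first node of every later layer. Let $\hat\theta$
be obtained by rescaling each hidden neuron $v$ by $\lambda_v$. Then each entry
of $\hat\theta$ is given by a fixed formula as $1$, a path product, or a
quotient of two path products.
\end{lemma}

\begin{proof}
In $\hat\theta$, the edge from any hidden neuron to the first node of the next
layer has weight $1$. Hence each bias and each first-layer weight is the
product along the path that continues from it through first nodes. For an edge
$u\to v$ between hidden neurons, fix a route from an input to $u$. Continue it
once through $v$ and then first nodes, and once through first nodes only. The
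weight of the edge is the quotient of the two path products.
\end{proof}

\subsection{Free patterns and the wall graph}

The wall graph of \cite{FFW} joins patterns that differ in one neuron, and the
shallow results of that paper use an edge of every label. Freeness follows from
a higher-dimensional version of this property. A \emph{$J$-cube} is a set of
$2^{|J|}$ patterns that agree outside $J$.

\begin{lemma}\label{lem:cubes}
\begin{enumerate}[label=(\roman*)]
\item A list that contains a $J$-cube for every admissible $J$ is free.
\item If $\theta$ is unbiased, $L=1$, $n_0\geq3$, and any three or fewer rows
of $W_1$ are linearly independent, then $\A_\theta$ is free.
\item A sample is free if its patterns are live and free, and no nonzero
polynomial of degree at most $2$ vanishes on all the inputs with any one of
these patterns.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) In a nontrivial relation $\sum c_Ja_J=0$, take $J$ maximal with $c_J\neq0$.
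The alternating sum over a $J$-cube kills $a_{J'}$ unless $J'\supseteq J$. It
therefore gives $c_J=0$, a contradiction.

(ii) Any two of the hyperplanes have a common point on no other hyperplane. The
four regions around it form a square, and the faces of these squares give the
smaller cubes.

(iii) Suppose that $\sum_Ja_JF_J(x)$ vanishes on the sample, with
$\deg F_J\leq2$. For each $t$, the polynomial $\sum_Ja_J(t)F_J$ is then zero.
Apply freeness of the patterns to each of its coefficients.
\end{proof}

\subsection{Generic parameters}

The \emph{height} of an integer polynomial is the largest absolute value of its
coefficients.

\begin{definition}\label{def:generic}
A parameter $\theta$ is \emph{$\kappa$-generic} if
$|\Phi_p(\theta)|\leq2^\kappa$ for every path $p$, and
\begin{equation}\label{eq:dioph}
|F(\theta)|\geq(2h)^{-\kappa}
\end{equation}
for every nonzero integer polynomial $F$ of height $h$ whose monomials all have
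the form $\Phi_p$ or $\Phi_p\Phi_{p'}$.
\end{definition}

\begin{lemma}\label{lem:generic}
Let the entries of $\theta$ be independent with densities at most $\rho$, and
let $P$ be the number of paths. If $j\geq2$ and $\kappa\geq(2L+2)(4P^2+j)$,
then \eqref{eq:dioph} fails for some $F$ with probability at most
$8(L+1)\rho\,2^{-j}$. In particular, almost every parameter is $\kappa$-generic
for some $\kappa$.
\end{lemma}

\begin{proof}
We claim that a nonzero integer polynomial $F$ of degree at most $r$ satisfies
$\Pr(|F|<\eta^r)\leq2r\rho\eta$ for $0<\eta\leq1$. This is clear for constants.
Otherwise $F$ has degree $d\geq1$ in some variable $u$, with a leading
coefficient $F_1$ of degree at most $r-d$. If $|F_1|\geq\eta^{r-d}$ and
$|F|<\eta^r$, then $u$ is within $\eta$ of one of the $d$ complex roots of $F$
as a polynomial in $u$. This has probability at most $2d\rho\eta$, and the
claim follows by induction on $r$.

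Take $r=2L+2$ and $\eta=(2h)^{-\kappa/r}$. There are at most
$(2h+1)^{2P^2}\leq(2h)^{4P^2}$ relevant polynomials of height $h$. The total
failure probability is at most
$2r\rho\sum_{h\geq1}(2h)^{-j}\leq4r\rho\,2^{-j}$.
\end{proof}

\section{Linear relations and their symmetries}\label{sec:tools}

\subsection{Recovering a rational subspace from one vector}

We use the following form of lattice reduction \cite[(1.12), (1.26)]{LLL}.
Given an integer lattice of rank $T$, one can compute in polynomial time a
basis with this property: if the lattice has $d$ independent vectors of norm at
most $\Delta$, then the first $d$ basis vectors have norm at most
$2^{(T-1)/2}\Delta$.

\begin{lemma}\label{lem:lll}
Let $\Lambda$ be an unknown integer matrix with $T$ rows and entries of
absolute value at most $2^\kappa$. Let $\phi$ be an unknown real vector with
$|\langle c,\phi\rangle|\geq2^{-\kappa}(2\|c\|_\infty)^{-\kappa}$ for all
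nonzero integer vectors $c$. From $\kappa$ and $\poly(T,\kappa)$ binary places
of $y=\Lambda\phi$, one can compute the column space of $\Lambda$ in polynomial
time.
\end{lemma}

\begin{proof}
Choose $Y\in\Z^T$ with $\|Y-2^By\|_\infty\leq1$, and reduce the lattice of
vectors $(c,\langle c,Y\rangle)$, $c\in\Z^T$. By Cramer's rule, the left kernel
of $\Lambda$ has a basis of $d$ integer vectors with entries at most
$\Delta=(T2^\kappa)^T$ in absolute value. Their lattice vectors have norm at
most $2T\Delta$. So the first $d$ reduced vectors have norm at most
$\Gamma=2^{T+1}T\Delta$.

Conversely, a lattice vector of norm at most $\Gamma$ satisfies
$|\langle c,y\rangle|\leq2^{-B}(T+1)\Gamma$. If $\Lambda^\top c\neq0$, then
\[
|\langle c,y\rangle|=|\langle\Lambda^\top c,\phi\rangle|
\geq2^{-\kappa}(2^{\kappa+1}T\Gamma)^{-\kappa}.
\]
These bounds are incompatible for a suitable $B=\poly(T,\kappa)$. Hence the
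reduced vectors of norm at most $\Gamma$ give a basis of the left kernel. Its
orthogonal complement is the column space.
\end{proof}

\subsection{The Lie algebra of a subspace}

For a subspace $V\subseteq\Q^T$, put $\overline V=V/(V\cap\Q\one)$.
Coordinatewise multiplication induces a well-defined linear map
$\mu_V:\overline V\otimes\overline V\to\Q^T/V$. Define
\[
\g(V)=\bigl\{\delta\in\operatorname{End}\overline V:\
(\delta\otimes1+1\otimes\delta)\ker\mu_V\subseteq\ker\mu_V\bigr\}.
\]
Thus $\delta\in\g(V)$ means that $\sum_if_ig_i\in V$ implies
$\sum_i\bigl((\delta f_i)g_i+f_i(\delta g_i)\bigr)\in V$. The Lie algebra
$\g(V)$ and its center are solution spaces of linear systems, so they can be
computed from a basis of $V$ in polynomial time.

We will also need the joint eigenspaces of $D\times D$ matrices
$\delta_1,\dots,\delta_r$ that are simultaneously diagonalizable over $\Q$. For
some integer $1\leq z\leq rD^2$, the matrix $\sum_iz^i\delta_i$ has distinct
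eigenvalues on distinct joint eigenspaces. One finds these spaces in polynomial
time by factoring characteristic polynomials \cite{LLL} and taking a $z$ with
the most eigenvalues.

\section{Reconstruction from outputs}\label{sec:outputs}

Fix a free rational sample for a network with biases. Define subspaces of
$\Q^T$ by
\[
V_0=\spn(\one,X_1,\dots,X_{n_0}),\qquad
V_\ell=\Q\one+\sum_{v\text{ in layer }\ell}a_vV_{\ell-1}.
\]
The features $\psi_p$ form a basis of $V_L$, and each $V_\ell$ has a similar
basis of monomials in the $X_i$ and $a_v$. A product of two elements of
$V_\ell$ involves only the monomials in the definition of a free sample. Hence
a linear relation among such products holds in $\Q^T$ if and only if it holds
in the ring $\Q[X_i,a_v]/(a_v^2-a_v)$ of formal expressions.

\subsection{Separating one layer}

\begin{proposition}\label{prop:peel}
From an arbitrary basis of $V_\ell$, without knowing $\ell$, one can decide in
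polynomial time whether $\ell=0$. If $\ell\geq1$, one can compute the vectors
$a_v$ of layer $\ell$ and the space $V_{\ell-1}$.
\end{proposition}

\begin{proof}
The multiplication map $\operatorname{Sym}^2V_\ell\to\Q^T$ is injective for
$\ell=0$ by freeness. It is not injective for $\ell\geq1$, since
$a_va_v=a_v\one$. This gives the test.

Let $\ell\geq1$. Write $V=V_\ell$ and $W=V_{\ell-1}$, and let
$a_1,\dots,a_{n_\ell}$ be the vectors of layer $\ell$. Identify $\overline V$
with $\bigoplus_ja_jW$, and let $\pi_j$ be the projection onto the $j$-th
summand. Let $W^2\supseteq W$ be the span of products of two elements of $W$.
By freeness, a vector
\begin{equation}\label{eq:expansion}
F_0+\sum_ja_jF_j+\sum_{j<k}a_ja_kF_{jk},\qquad F_0,F_j,F_{jk}\in W^2,
\end{equation}
determines its coefficients. It lies in $V$ exactly when $F_0\in\Q\one$, all
$F_j\in W$, and all $F_{jk}=0$.

\emph{Step 1: if $fW\subseteq W$, then $f$ is constant.}
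We have $f\in W$ because $\one\in W$. If $W=V_0$, then $fX_1\in V_0$ forces $f$
to have degree zero. Otherwise write $f=c\one+\sum_ua_uf_u$, where $u$ runs
over layer $\ell-1$ and $f_u\in V_{\ell-2}$. Given $u$, choose $u'\neq u$ in
that layer. The coefficient of $a_ua_{u'}$ in $fa_{u'}\in W$ is $f_u$, so
$f_u=0$.

\emph{Step 2: some elements of $\g(V)$.}
Grade $\overline V\otimes\overline V$ by assigning the unordered pair $\{j,k\}$
to $a_jW\otimes a_kW$. By \eqref{eq:expansion}, $\ker\mu_V$ is a graded
subspace. Each $\pi_j\otimes1+1\otimes\pi_j$ is scalar on every graded piece,
so $\pi_j\in\g(V)$.

The operators $\partial_i=\partial/\partial X_i$ and
$\mathcal E=\sum_iX_i\partial_i$ are derivations of the formal ring. They
preserve $V$ and $W$ and kill $\one$ and every $a_v$. By freeness, they too
define elements of $\g(V)$.

\emph{Step 3: the form of an arbitrary element.}
Let $\delta\in\g(V)$, and write $\delta(a_jw)=\sum_ka_k\delta_{kj}(w)$ with
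$\delta_{kj}\in\operatorname{End}W$. Since $a_j\cdot a_jw\in V$,
\[
\sum_ka_ja_k\bigl(\delta_{kj}(\one)w+\delta_{kj}(w)\bigr)\in V
\qquad(w\in W).
\]
For $k\neq j$ the bracket must vanish. Taking $w=\one$ gives
$\delta_{kj}(\one)=0$, and then $\delta_{kj}=0$. For $k=j$ we obtain
$\delta_{jj}(\one)W\subseteq W$, so $\delta_{jj}(\one)=c_j\one$ by Step~1.

For $j\neq k$, the relation $a_j\cdot a_kw-a_jw\cdot a_k=0$ gives
$c_jw+\delta_{kk}(w)=\delta_{jj}(w)+c_kw$. Hence there is a single
$\delta_0\in\operatorname{End}W$, with $\delta_0\one=0$, such that
\begin{equation}\label{eq:delta}
\delta(a_jw)=a_j(c_jw+\delta_0w)\qquad\text{for all $j$ and $w$}.
\end{equation}
Let $e\in W$ be a $0/1$ vector. The relation
$a_1e\cdot a_2e-a_1e\cdot a_2=0$ gives $(2e-\one)\delta_0e=0$, so
$\delta_0e=0$. Thus $\delta_0$ vanishes on the span $W^0$ of the basis
monomials of $W$ that contain no $X_i$.

\emph{Step 4: the center of $\g(V)$ is spanned by the $\pi_j$.}
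By \eqref{eq:delta}, each $\pi_j$ is central. Conversely, if $\delta$ is
central, then $\delta_0$ commutes with all $\partial_i$ and with $\mathcal E$.
Let $w\in W$. Since $\partial_iw\in W^0$, we have
$\partial_i\delta_0w=\delta_0\partial_iw=0$ for all $i$, so $\delta_0w\in W^0$.
Since $w-\mathcal Ew\in W^0$, it follows that
\[
\delta_0w=\delta_0\mathcal Ew=\mathcal E\delta_0w=0 .
\]
Therefore $\delta=\sum_jc_j\pi_j$.

\emph{Step 5: the neurons.}
The joint eigenspaces of the center are the spaces $a_jW$. We can therefore
compute their preimages $P_j=\Q\one\oplus a_jW$ in $V$. Suppose that
$fP_j\subseteq P_j$. Then $f=c\one+a_jw$ for some $w\in W$, and
$(c\one+w)W\subseteq W$. By Step~1, $w$ is constant. Hence
\[
\{f\in\Q^T:fP_j\subseteq P_j\}=\spn(\one,a_j),
\]
and the left side is given by a linear system. The two level sets of a
nonconstant element yield $a_j$ and $\one-a_j$. These are distinguished by
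$\dim a_jP_j=\dim W>1=\dim(\one-a_j)P_j$.

\emph{Step 6: the previous space.}
We claim that $W=\{f\in\Q^T:a_jf\in a_jP_j\text{ for all }j\}$, which is again
a linear system. Since $a_jP_j=a_jW$, one inclusion is clear. For the other,
suppose that $a_jf=a_jw_j$ with $w_j\in W$. Then $a_ja_k(w_j-w_k)=0$, so all
$w_j$ equal one $w$ by \eqref{eq:expansion}. Every pattern is live, so the
supports of the $a_j$ cover all coordinates. Hence $f=w$.
\end{proof}

\subsection{The algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:outputs}]
\emph{The space $V_L$.}
Let $H\leq2^\kappa$ be the common denominator of the inputs. By
\eqref{eq:outputs}, Lemma~\ref{lem:lll} applies to the matrix with columns
$H\psi_p$ and the vector $(\Phi_p(\theta)/H)_p$. It returns $V_L$.

\emph{The patterns.}
Apply Proposition~\ref{prop:peel} repeatedly until $V_0$ is reached. This gives
$L$, the hidden layers in order, all vectors $a_v$, and $n_0=\dim V_0-1$. The
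number of paths is $\dim V_L\leq T$, so the size of the network is polynomial
in $T$. Each $V_\ell$ is spanned by integer vectors with entries at most
$2^\kappa$ in absolute value. Passing to its reduced echelon basis at each
stage keeps all bit lengths polynomial.

\emph{The inputs.}
Extend $\one$ to a basis $\one,X_1^*,\dots,X_{n_0}^*$ of $V_0$, using vectors
of the echelon basis. Put $x_t^*=(X_i^*(t))_i$. Then $x_t^*=G(x_t)$ for an
invertible rational affine map $G$ of polynomial bit length. Let $\theta^G$ be
obtained from $\theta$ by composing the first layer with $G^{-1}$. Its
preactivations at $x_t^*$ are those of $\theta$ at $x_t$.

\emph{The weights.}
The features of the points $x_t^*$ are now known, and they form a basis of
$V_L$. By \eqref{eq:outputs}, the coordinates of $y$ in this basis are the path
products of $\theta^G$. Each is a nontrivial rational combination, of
polynomial bit length, of the $\Phi_p(\theta)$. By genericity its absolute
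value lies between $2^{-\poly(T,\kappa)}$ and $2^{\poly(T,\kappa)}$. Thus
polynomially many places of $y$ give the normal form $\hat\theta$ of $\theta^G$
in Lemma~\ref{lem:normal} to any polynomial number of places.

\emph{The signs.}
For each hidden neuron $v$, choose $t$ with $a_v(t)=1$. Evaluate $\hat\theta$
at $x_t^*$, replacing the ReLU at each neuron $u$ by multiplication by
$a_u(t)$. The value entering $v$ is $\lambda_vh_v(x_t)$, which has the sign of
$\lambda_v$. The number $H\lambda_vh_v(x_t)$ is a nonzero integer combination
of the $\Phi_p(\theta)$ of height at most $2^\kappa$. By \eqref{eq:dioph},
polynomial precision determines its sign. Rescale each $v$ by this sign. The
result is $\theta^G$ rescaled by the positive factors $|\lambda_v|$.
\end{proof}

\begin{example}[Biases are needed]\label{ex:unbiased}
Let $f(x)=\sum_{j=1}^4c_j\ReLU(w_j^\top x)$ be a generic unbiased network on
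$\R^4$. Put $u=\sum_jc_jw_j$, so that $f(x)-f(-x)=u^\top x$. The half-space
$u^\top x>0$ meets $15$ of the $16$ open regions, and at least $14$ of these
are live. Any $14$ patterns are free, because a nonzero multilinear polynomial
of degree at most $2$ is nonzero at four or more points of $\{0,1\}^4$. Choose
a rational sample in these regions and this half-space as in
Lemma~\ref{lem:cubes}(iii).

Set $x_t'=-x_t$ if $w_1^\top x_t>0$, and $x_t'=x_t$ otherwise. Obtain $f'$ from
$f$ by replacing $(c_1,w_1)$ with $(|c_1|,-u/|c_1|)$. Then
\[
f'(x_t')=f(x_t')+\ReLU(-u^\top x_t')=f(x_t).
\]
Distinct live patterns go to distinct live patterns, so the new sample is also
free. For almost every $f$, both networks are $\kappa$-generic for some
$\kappa$. However, $x_t\mapsto x_t'$ is the identity on one affinely spanning
set and minus the identity on another, so it is not affine.
\end{example}

\section{A Torelli theorem for pattern varieties}\label{sec:torelli}

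Let $\A$ be free, and put $S=\spn\{a_q:q\in Q\}\subseteq\Q^T$. The $a_q$ form a
basis of $S$, and $\one\notin S$. For $q,r\in Q$, let $d(q,r)$ be the number of
layers in which they differ.

\begin{lemma}\label{lem:S}
\begin{enumerate}[label=(\roman*)]
\item The nonzero $0/1$ vectors in $S$ are exactly the $a_q$.
\item The algebra $\g(S)$ is diagonal in this basis, and its joint eigenspaces
are the lines $\Q a_q$.
\item Exactly $2^{d(q,r)}$ ordered pairs $(q',r')$ satisfy
$a_{q'}a_{r'}=a_qa_r$.
\item The metric $d$ determines the sets $Q_v=\{q\in Q:v\in q\}$ and their
partition into layers.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $a_qa_r=a_{q\cup r}$, and $q\cup r$ is admissible. Products with
different unions are therefore linearly independent. This proves (iii).

(i) Suppose that $\sum c_qa_q$ equals its square. The coefficient of $a_q$
gives $c_q\in\{0,1\}$. If $c_q=c_r=1$ with $q\neq r$, then $a_{q\cup r}$ has a
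positive coefficient in the square, which is impossible.

(ii) Let $\delta\in\g(S)$. From $a_q^2\in S$ we get $a_q\,\delta(a_q)\in S$.
For fixed $q$ the unions $q\cup r$ are distinct, and only $q\cup q$ belongs to
$Q$. Hence $\delta(a_q)\in\Q a_q$. For a neuron $v$, let $\delta_v$ fix $a_q$
if $v\in q$ and kill it otherwise. The space $\ker\mu_S$ is graded by the union
$q\cup r$. The eigenvalue of $\delta_v\otimes1+1\otimes\delta_v$ on
$a_q\otimes a_r$ depends only on this union. So $\delta_v\in\g(S)$, and these
operators separate the lines.

(iv) Suppose that $d(q,r)=1$, and let $v$ be the neuron in $q\setminus r$. Then
$Q_v=\{q':d(q',q)<d(q',r)\}$. Every $v$ arises in this way because all widths
are at least two. Two distinct neurons lie in the same layer exactly when their
sets $Q_v$ are disjoint.
\end{proof}

The space $S$ does not record the order of the layers. For this we use
quadratic equations. Regard $\Phi(i,q)$ as a tensor with one index for each of
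the layers $0,\dots,L$. An \emph{$(\ell,\ell')$-minor} is a $2\times2$ minor of
a matrix obtained by fixing all other indices.

\begin{lemma}\label{lem:minors}
An $(\ell,\ell')$-minor is zero if $|\ell-\ell'|\geq2$. It is a difference of
two distinct monomials in the weights if $|\ell-\ell'|=1$.
\end{lemma}

\begin{proof}
In the first case no weight depends on both indices, so the matrix has rank
one. If $\ell'=\ell+1$, the minor is a monomial times a $2\times2$ minor of
$W_{\ell+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:torelli}]
(i) Define $a'_q$ and $S'$ from $\A'$. The monomials $\Phi(1,q)$ are linearly
independent. By \eqref{eq:pieces}, the first columns of the points of $U^\A$
therefore span $S\otimes\mathbb C$, and likewise for $\A'$. Hence
$S\subseteq S'$. Since $\dim S=|Q|\geq\dim S'$, the $a'_q$ form a basis of $S$.
By Lemma~\ref{lem:S}(i), $a'_q=a_{\chi(q)}$ for a bijection $\chi$ of $Q$.

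The product $a'_qa'_r$ depends only on $q\cup r$, so at least $2^{d(q,r)}$
ordered pairs give this product. Lemma~\ref{lem:S}(iii) yields
$d(\chi q,\chi r)\geq d(q,r)$. Summing over all pairs shows that equality
always holds. By Lemma~\ref{lem:S}(iv), $\chi$ is induced by a bijection $\pi$
of the hidden neurons that carries layers to layers. Let $\bar\pi$ be the
resulting permutation of $\{0,\dots,L\}$, with $\bar\pi(0)=0$.

Expand the columns of a point of $U^{\A'}$ in the basis $a'_q$. By
Lemma~\ref{lem:minors}, the tensor of coefficients has zero
$(\ell,\ell')$-minors whenever $|\ell-\ell'|\geq2$. This applies to
$\varphi^\A(\theta)$ for every $\theta$, where the tensor is $\Phi(i,\chi q)$.
By the same lemma, $\bar\pi$ sends nonconsecutive pairs to nonconsecutive
pairs. By counting, it also preserves consecutive pairs. Since it fixes $0$, it
is the identity.

Thus $\pi$ preserves each layer, and $q\subseteq A'_t$ if and only if
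$\pi(q)\subseteq A_t$. A pattern is live exactly when it contains some
$q\in Q$, and it is then the union of the sets $q$ that it contains. This
proves (i).

(ii) The variety $U^{\A'}$ is defined by polynomials over $\Q$. They vanish at
$\varphi^\A(\theta)$, and hence on $U^\A$ by algebraic independence. By (i), we
may permute the neurons of $\theta'$ so that $a'_q=a_q$ for all $q$. Now
\eqref{eq:pieces} shows that $\theta$ and $\theta'$ have the same path
products, all nonzero. By Lemma~\ref{lem:normal}, they have the same normal
form.

(iii) Apply Lemma~\ref{lem:lll} to the first column of $\varphi^\A(\theta)$ to
obtain $S$. Lemma~\ref{lem:S}(ii) gives the $|Q|\leq T$ vectors $a_q$. Parts
(iii) and (iv) of that lemma give the metric, the neurons, the unordered
layers, and hence the live patterns. Solve \eqref{eq:pieces} for the numbers
$\Phi(i,q)$. A minor for consecutive layers has absolute value at least
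$2^{-\kappa}$ by \eqref{eq:dioph}, and all other minors vanish. Testing one
minor for each pair therefore orders the layers, starting from layer $0$.
Finally, all $|\Phi(i,q)|$ lie in $[2^{-\kappa},2^\kappa]$, so
Lemma~\ref{lem:normal} gives the weights to the required accuracy.
\end{proof}

\section{Freeness for random networks}\label{sec:random}

We work in the setting of Theorem~\ref{thm:random}, with $n$ large in terms of
all constants. An event is \emph{negligible} if its probability is at most
$e^{-n^c}$ for some constant $c>0$. Put
\[
u_t^{(\ell)}=\bigl(\sqrt{2/n_\ell}\,z^{(\ell)}(x_t),\ \beta\bigr).
\]
For $v$ in layer $\ell$ we can write
$h_v(x_t)=\langle g_v,u_t^{(\ell-1)}\rangle$, where the $g_v$ are independent
standard Gaussian vectors.

The proof has two parts. We first show that boundedly many preactivations can
be placed in prescribed short intervals by selecting from the sample. We then
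move the wall of one neuron across many such intervals, and show that few of
its positions allow a linear relation.

\subsection{General position}

For $0<\gamma\leq1$, call a family of vectors \emph{$\gamma$-spread} if their
squared norms are at most $1/\gamma$ and every subfamily of at most $n^{1/5}$
vectors has Gram matrix at least $\gamma I$.

\begin{lemma}\label{lem:position}
There is a constant $\gamma>0$, independent of $C$, such that the following
hold outside a negligible event.
\begin{enumerate}[label=(\roman*)]
\item The family $(u_t^{(\ell)})_t$ is $\gamma$-spread for each $0\leq\ell<L$.
\item Every pattern in the sample is live, and no $h_v(x_t)$ is zero.
\item No nonzero polynomial of degree at most $2$ vanishes at $2M_0$ of the
inputs, where $M_0=\binom{n_0+2}{2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Bernstein's inequality \cite[\S2.8]{Ver}, an average of at least $n$
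independent variables of bounded subexponential norm is within $n^{-1/4}$ of
its mean outside a negligible event. So for all $t,t'$,
\[
\langle x_t,x_{t'}\rangle/n_0
=\langle\bar x_t,\bar x_{t'}\rangle/n_0+s^2\delta_{tt'}+O(n^{-1/4}).
\]
On a submatrix of order at most $n^{1/5}$, the errors have operator norm
$o(1)$. This proves the claim for $\ell=0$.

Now condition on the layers before $\ell$. The number
$\langle u_t^{(\ell)},u_{t'}^{(\ell)}\rangle-\beta^2$ is an average of $n_\ell$
independent copies of $2\ReLU(\zeta_t)\ReLU(\zeta_{t'})$. Here $\zeta$ is
centered Gaussian, and its covariance $\Sigma$ is the previous Gram matrix. The
mean is $\frac12\Sigma_{tt'}+\frac12\mathbb E|\zeta_t||\zeta_{t'}|$. As a
matrix, this is at least $\frac12\Sigma$ and has the same diagonal as $\Sigma$.
The same error estimate completes the induction.

(ii) Given $u_t^{(\ell-1)}\neq0$, the preactivations of layer $\ell$ at $x_t$
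are independent nondegenerate centered Gaussians. They are almost surely
nonzero, and they are all negative with probability at most $2^{-n}$.

(iii) The coordinates of the inputs are independent, and each takes any one
value with probability at most $1/(2sT^3)$. By the Schwartz--Zippel argument, a
fixed nonzero polynomial of degree at most $2$ vanishes at $x_t$ with
probability at most $1/(sT^3)$. Reveal $2M_0$ specified inputs one at a time,
and follow the space of such polynomials vanishing on those revealed so far. If
this space stays nonzero, at least $M_0$ inputs fail to lower its dimension.
This has probability at most $4^{M_0}(sT^3)^{-M_0}$. Summing over at most
$T^{2M_0}$ choices gives $(4/(sT))^{M_0}$.
\end{proof}

\subsection{Hitting a short interval}

\begin{lemma}\label{lem:hit}
For all constants $\gamma\in(0,1]$ and $\alpha,b>0$ there is an integer $r$
with the following property for large $n$. Let $(u_t)_{t\in\Omega}$ be
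$\gamma$-spread with $|\Omega|\geq n^r$, let $|\tau|\leq1$, and let $g$ be
standard Gaussian. With probability at least $1-2n^{-b}$, at least
$|\Omega|/(4n^r)$ indices satisfy
$|\langle g,u_t\rangle-\tau|\leq n^{-\alpha}$.
\end{lemma}

\begin{proof}
It suffices to find one such index with probability $1-n^{-b}$ when
$|\Omega|=n^r$. The general case follows by forming disjoint blocks of this
size and applying Markov's inequality to the number of blocks that fail.

Put $k=\lceil n^{1/8}\rceil$ and $\sigma=n^{-1/32}$. Choose constants in the
following order:
\begin{gather*}
c_0=\sqrt{\gamma/1152},\qquad \varepsilon=\frac{c_0^2}{2(b+2)},\qquad
c_1=1+\sqrt{2(b+2)/\gamma},\\
R\in\mathbb N\text{ with }c_1\sqrt{R+1}\leq c_0R,\qquad
\nu=R+\lceil32\alpha\rceil,\qquad
r=\lceil\nu/(\gamma\varepsilon)\rceil+\nu+1 .
\end{gather*}
Write $P_F$ for orthogonal projection onto a subspace $F$.

\emph{Step 1: removing common directions.}
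Start with $E=0$ and $\Omega'=\Omega$. Suppose that some $F\perp E$ of
dimension at most $k$ satisfies $\|P_Fu_t\|^2>\varepsilon$ for at least
$n^{-\nu}|\Omega'|$ indices in $\Omega'$. Replace $E$ by $E\oplus F$ and
$\Omega'$ by the set of these indices, and repeat. Each replacement raises
$\|P_Eu_t\|^2$ by more than $\varepsilon$ for all remaining $t$. So there are
at most $1/(\gamma\varepsilon)$ replacements. At the end no such $F$ exists,
$\dim E=O(k)$, and $|\Omega'|\geq n^{\nu+1}$.

Put $u'_t=u_t-P_Eu_t$. At most $2\dim E$ indices have $\|u'_t\|^2<\gamma/2$.
Indeed, take $j=2\dim E+1\leq n^{1/5}$ indices. The Gram matrices of their
$u_t$ and $u'_t$ differ by a matrix of rank at most $\dim E$. The second
therefore has trace at least $\gamma(j-\dim E)>\gamma j/2$.

Call $t_1,\dots,t_k$ a \emph{group} if, for every $i$,
\[
\|u'_{t_i}\|^2\geq\gamma/2\quad\text{and}\quad
\|P_{F_i}u'_{t_i}\|^2\leq\varepsilon,
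\qquad F_i=\spn(u'_{t_1},\dots,u'_{t_{i-1}}).
\]
These conditions exclude fewer than $2n^{-\nu}|\Omega'|$ choices of $t_i$ in
$\Omega'$ at each step. By greedy selection, any $m\geq4n^{-\nu}|\Omega'|$
elements of $\Omega'$ contain at least $m/(2k)$ disjoint groups.

\emph{Step 2: one round.}
Fix a group and targets $\tau_t$ with $|\tau_t|\leq c_0\sqrt{\log n}$. Say that
$t$ \emph{succeeds} if $|\langle g,u'_t\rangle-\tau_t|\leq\sigma$. Reveal the
numbers $\langle g,u'_{t_i}\rangle$ in order. The conditional mean of the
$i$-th is $\mu_i=\langle g,P_{F_i}u'_{t_i}\rangle$, and its conditional
variance lies in $[\gamma/4,1/\gamma]$. When $|\mu_i|\leq c_0\sqrt{\log n}$,
its conditional probability of success is at least
\[
2\sigma\sqrt{\gamma/(2\pi)}\;n^{-18c_0^2/\gamma}\geq n^{-1/16}.
\]
Each $\mu_i$ is centered Gaussian with variance at most $\varepsilon$. Hence
the group contains no success with probability at most
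\[
2k\,n^{-c_0^2/(2\varepsilon)}+(1-n^{-1/16})^k\leq n^{-b-1}.
\]
By Markov's inequality, any $m\geq4n^{-\nu}|\Omega'|$ elements of $\Omega'$
therefore include at least $m/(4k)$ successes, except with probability
$2n^{-b-1}$.

\emph{Step 3: approaching the target.}
Let $g_0,\dots,g_\nu$ be independent standard Gaussians. Set
$\lambda_1=\dots=\lambda_R=\lambda$ and $\lambda_{R+j}=\lambda\sigma^j$, with
$\lambda$ chosen so that $\sum_{i=1}^\nu\lambda_i^2=1$. Then
$(R+1)^{-1/2}\leq\lambda\leq1$. The family $(\langle g,u_t\rangle)_t$ has the
same law as
\[
\Bigl(\langle g_0,P_Eu_t\rangle
+\sum_{i=1}^\nu\lambda_i\langle g_i,u'_t\rangle\Bigr)_t .
\]
Put $\rho_t=\tau-\langle g_0,P_Eu_t\rangle$. Except with probability
$2n^{-b-1}$, at least half of $\Omega'$ satisfies
$|\rho_t|\leq c_1\sqrt{\log n}$. Keep these indices.

Now apply Step~2 to $g_1,\dots,g_\nu$ in turn, keeping only the successes. In
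each of the first $R$ rounds use the targets $\rho_t/(R\lambda)$, which are
allowed by the choice of $R$. After these rounds, the partial sum is within
$R\lambda\sigma=R\lambda_{R+1}$ of $\tau$. In each later round $i$, use the
remaining difference divided by $\lambda_i$. This target has absolute value at
most $R$, and success reduces the difference to at most $\lambda_i\sigma$.

At every stage at least $|\Omega'|/(2(4k)^\nu)\geq4n^{-\nu}|\Omega'|$ indices
remain, so Step~2 continues to apply. The final difference is at most
$\sigma^{\nu-R}\leq n^{-\alpha}$. The total failure probability is at most
$2(\nu+1)n^{-b-1}\leq n^{-b}$.
\end{proof}

\subsection{Excluding relations among activations}

Number the hidden neurons $1,\dots,N$, layer by layer. For $v$ in layer $\ell$,
let $g'_v$ be an independent copy of $g_v$, and put
$h'_v(x_t)=\langle g'_v,u_t^{(\ell-1)}\rangle$. These auxiliary values do not
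feed into the network. For a set $I$ of neurons and $\tau\in[-1,1]^I$, define
\[
\Omega(I,\tau,\eta)=\bigl\{t:\ |h_v(x_t)-\tau_v|\leq\eta\text{ and }
|h'_v(x_t)-1|\leq\eta\text{ for all }v\in I\bigr\}.
\]
Let $\mathcal F_{w,d}$ be the real span of the formal monomials $m(x)a_J$ with
$\deg m\leq2$, $J\subseteq\{1,\dots,w\}$ and $|J|\leq d$.

\begin{proposition}\label{prop:boxes}
Fix integers $d,j\geq0$ and constants $\alpha,b>0$. For every sufficiently
large $C$, the following holds for large $n$. Let $0\leq w\leq N$, let
$I\subseteq\{w+1,\dots,N\}$ have at most $j$ elements, and let
$\tau\in[-1,1]^I$. The probability that a nonzero element of
$\mathcal F_{w,d}$ vanishes on $\Omega(I,\tau,n^{-\alpha})$ is at most
$n^{-b}$.
\end{proposition}

\begin{proof}
We use induction on $d$, for all $j,\alpha,b$ simultaneously.

\emph{Step 1: the case $d=0$.}
Reveal the inputs, and then $g_1,g'_1,g_2,g'_2,\dots$ in order. Each vector is
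independent of the family with which it is paired and of the conditions imposed
before it. Apply Lemma~\ref{lem:hit}, with $b+1$ in place of $b$, to the $2|I|$
vectors belonging to $I$. Together with Lemma~\ref{lem:position}(i), this gives
\[
|\Omega(I,\tau,n^{-\alpha})|\geq T/(4n^r)^{2j}\geq2M_0
\]
for large $C$, except with probability $O(n^{-b-1})$. Now use
Lemma~\ref{lem:position}(iii).

\emph{Step 2: the last neuron in a relation.}
Let $d\geq1$. Elements involving no $a_v$ contribute probability at most
$n^{-b-1}$, by the case $d=0$. Any other element has the form
\[
F_0+a_vF_1,\qquad v\leq w,\quad F_0\in\mathcal F_{v-1,d},\quad
0\neq F_1\in\mathcal F_{v-1,d-1}.
\]
Let $E_v$ be the event that such an element, with the given $v$, vanishes on
$\Omega(I,\tau,n^{-\alpha})$. It suffices to show that
$\Pr(E_v)\leq3n^{-b-1}/N$.

\emph{Step 3: moving its wall.}
Let $M=\dim\mathcal F_{N,d}$, which is bounded by a polynomial in $n$
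independent of $C$. Choose a constant integer power $R$ of $n$ with
$R\geq MNn^{b+1}$. For $0<\varepsilon\leq1/R$ and $1\leq i\leq R$, consider the
network in which $g_v$ is replaced by
\[
g_v^{[i]}=\frac{g_v+i\varepsilon g'_v}{\sqrt{1+i^2\varepsilon^2}} .
\]
Let $E_v^{[i]}$ be the event $E_v$ for this network. Since $v\notin I$, the
event $E_v$ does not involve $g'_v$. Hence $\Pr(E_v^{[i]})=\Pr(E_v)$. The
replacement leaves $a_1,\dots,a_{v-1}$ unchanged. It changes $a_v$ to the
indicator $a_v^{[i]}$ of $h_v+i\varepsilon h'_v>0$.

Outside a negligible event, all vectors $g_u$, $g'_u$ and $u_t^{(0)}$ have norm
at most $n^K$. We assume this from now on. All activations and the Lipschitz
constants of all layers are then bounded by powers of $n$. So each replacement
changes every $h_u(x_t)$ and $h'_u(x_t)$ by at most $n^cR\varepsilon$, where
$c$ depends only on $L$ and $K$. Take $\varepsilon=n^{-c-\alpha-1}/R$. The set
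\[
\Omega^*=\Omega(I,\tau,n^{-\alpha}/2)
\]
of the original network is then contained in the set
$\Omega(I,\tau,n^{-\alpha})$ of each modified network.

\emph{Step 4: few positions admit a relation.}
Extend $\tau$ to $\tau^{[i]}$ by setting
$\tau^{[i]}_v=-(i-\frac12)\varepsilon$. In the original network, put
\[
\Omega_i=\Omega\bigl(I\cup\{v\},\tau^{[i]},\varepsilon/n\bigr)
\subseteq\Omega^* .
\]
On $\Omega_i$, the value $h_v+i'\varepsilon h'_v$ is within $2\varepsilon/n$ of
$(i'-i+\frac12)\varepsilon$. Thus
\begin{equation}\label{eq:triangular}
a_v^{[i']}=1\text{ on }\Omega_i\text{ if }i'\geq i,\qquad
a_v^{[i']}=0\text{ on }\Omega_i\text{ if }i'<i .
\end{equation}
Call $i$ \emph{good} if no nonzero element of $\mathcal F_{v-1,d-1}$ vanishes
on $\Omega_i$. The radius $\varepsilon/n$ is a power of $n$ whose exponent does
not depend on $C$. By the induction hypothesis, for large $C$ each $i$ fails to
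be good with probability at most $n^{-b-1}/N$.

For each good $i$ for which $E_v^{[i]}$ occurs, choose witnesses $F_0^{[i]}$
and $F_1^{[i]}$. Consider the function
\[
\phi_i=a_v^{[i]}F_1^{[i]}=-F_0^{[i]}\qquad\text{on }\Omega^* .
\]
By goodness and \eqref{eq:triangular}, $\phi_i$ does not vanish identically on
$\Omega_i$, whereas every $\phi_{i'}$ with $i'<i$ does. So these functions are
linearly independent. They are all restrictions of elements of
$\mathcal F_{v-1,d}$, and hence there are at most $M$ of them.

The number of $i$ for which $E_v^{[i]}$ occurs is therefore at most $M$ plus
the number of indices that are not good. Taking expectations and dividing by
$R$ gives
\[
\Pr(E_v)\leq\frac MR+\frac{n^{-b-1}}N+(\text{a negligible term})
\leq\frac{3n^{-b-1}}N .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Apply Proposition~\ref{prop:boxes} with $d=2L$, $I=\varnothing$, $w=N$, and
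$b+1$ in place of $b$. Admissible sets have at most $2L$ elements. With
Lemma~\ref{lem:position}(ii), this shows that the sample is free, except with
probability $n^{-b-1}$ plus a negligible term.

The entries of $\theta$ have densities at most $n^K$; when $\beta=0$ we regard
$\theta$ as unbiased. Outside a negligible event, these entries and all input
coordinates have absolute value at most $n^K$. The number of paths is
polynomial in $n$. Lemma~\ref{lem:generic} with $j=n$ now gives a
$\kappa=\poly(n)$ for which $\theta$ is $\kappa$-generic outside a negligible
event. Rounded inputs have size $O(\log n)$. This proves the first assertion
and (i).

No preactivation vanishes on the sample, so each pattern $A_t$ occurs on a
neighborhood of $x_t$. Hence $\nabla f_\theta(x_t)=M_{A_t}(\theta)$. The
weights of a $\kappa$-generic parameter form a $\kappa$-generic unbiased
parameter, which gives (ii). Finally, for $\beta=0$ the set $\A_\theta$
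contains every $A_t$, and a set containing a free list is free. This gives
(iii).
\end{proof}

Two restrictions of our method remain. It needs polynomially many digits of
each output, and a free sample has at least as many points as the network has
paths, a number exponential in the depth.

\begin{problem}
Can the weights of a random network of fixed depth be approximated in
polynomial time from unlabeled gradients with inverse-polynomial error?
\end{problem}

\begin{problem}
Do the outputs of a random network at unknown rational inputs determine it when
their number is polynomial in both the width and the depth?
\end{problem}

\begin{thebibliography}{99}
\small
\bibitem{AM} Y. Alexandr and G. Mont\'ufar. Constraining the outputs of ReLU
neural networks. arXiv:2508.03867.
\bibitem{CGT} R. Connelly, S. J. Gortler and L. Theran. Reconstruction in one
dimension from unlabeled Euclidean lengths. \emph{Combinatorica} 44, 2024.
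\bibitem{CG} J.-S. Coron and A. Gini. A polynomial-time algorithm for solving
the hidden subset sum problem. \emph{CRYPTO}, 2020.
\bibitem{DSV1} A. Daniely, N. Srebro and G. Vardi. Most neural networks are
almost learnable. arXiv:2305.16508.
\bibitem{DSV2} A. Daniely, N. Srebro and G. Vardi. Computational complexity of
learning neural networks: smoothness and degeneracy. arXiv:2302.07426.
\bibitem{FFW} B. Finkel, Y. Fu and C. Wu. Canonical activation patterns and
ReLU pattern varieties. With an appendix by P. Frem, E. Madero and W. Wang.
arXiv:2611.20346.
\bibitem{GGM} J. M. Gegenfurtner, M. Grillo and G. Mont\'ufar. The symmetries
of three-layer ReLU networks. arXiv:2605.18319.
\bibitem{GTT} S. J. Gortler, L. Theran and D. P. Thurston. Generic unlabeled
global rigidity. \emph{Forum Math. Sigma} 7, 2019.
\bibitem{GLR} J. E. Grigsby, K. Lindsey and D. Rolnick. Hidden symmetries of
ReLU networks. \emph{ICML}, 2023.
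\bibitem{GM} M. Grillo and G. Mont\'ufar. Most ReLU networks admit identifiable
parameters. arXiv:2605.03601.
\bibitem{Kay} N. Kayal. Affine projections of polynomials. \emph{STOC}, 2012.
\bibitem{KRRA} B. Kivva, G. Rajendran, P. Ravikumar and B. Aragam.
Identifiability of deep generative models without auxiliary information.
\emph{NeurIPS}, 2022.
\bibitem{LO} J. C. Lagarias and A. M. Odlyzko. Solving low-density subset sum
problems. \emph{J. ACM} 32:229--246, 1985.
\bibitem{LLL} A. K. Lenstra, H. W. Lenstra and L. Lov\'asz. Factoring
polynomials with rational coefficients. \emph{Math. Ann.} 261:515--534, 1982.
\bibitem{MSDH} S. Milli, L. Schmidt, A. D. Dragan and M. Hardt. Model
reconstruction from model explanations. \emph{FAT*}, 2019.
\bibitem{NS} P. Nguyen and J. Stern. The hardness of the hidden subset sum
problem and its cryptographic implications. \emph{CRYPTO}, 1999.
\bibitem{RK} D. Rolnick and K. Kording. Reverse-engineering deep ReLU networks.
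\emph{ICML}, 2020.
\bibitem{SZB} M. J. Song, I. Zadik and J. Bruna. On the cryptographic hardness
of learning single periodic neurons. \emph{NeurIPS}, 2021.
\bibitem{SG} P. Stock and R. Gribonval. An embedding of ReLU networks and an
analysis of their identifiability. \emph{Constr. Approx.} 57, 2023.
\bibitem{VG} A. N. Varchenko and I. M. Gelfand. Heaviside functions of a
configuration of hyperplanes. \emph{Funct. Anal. Appl.} 21, 1987.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge
University Press, 2018.
\end{thebibliography}

\end{document}
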